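# Generic sensitivity analysis in parametric vector optimization via $\tau^w$-contingent derivatives: two criteria versus three

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines for how many criteria a formula of Le and Pham for the $\tau^w$-contingent derivative of the Borwein efficient solution map is generically true. The decision space is a separable Banach space and the objective space is $\mathbb R^m$ with a solid ordering cone. The objective is Fréchet differentiable and has closed upper images. The constraint map is locally Lipschitz, weakly directionally compact, and weakly proto-differentiable. No convexity is assumed.

For $m\le2$, the formula holds in any fixed direction whenever the derivative of the objective in the decision variable lies outside a meager set. For every $m\ge3$, there is a constraint map into $\mathbb R^{m+1}$, built from three discs of class $C^{m-2}$, for which it fails for all $C^2$ objectives with this derivative in a nonempty open set. By contrast, for every $m$ and any fixed direction, the derivative of the Borwein perturbation map is generically the closure of the set of Borwein minimal points of the derivative of the feasible map.

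**Key words:** Parametric vector optimization problem, $\tau^w$-contingent derivative, Borwein efficient solution map, generic objective, sensitivity analysis

2010 *AMS Mathematics Subject Classification:* 49Q12, 90C29, 90C31, 28A75

## 1. Introduction

Sensitivity analysis asks how the efficient values and efficient solutions of a problem move when a parameter changes. In the primal approach, which goes back to Tanino [15] and Shi [13], the answer is expressed by contingent derivatives. Directional compactness was used in [2] to obtain such results in infinite dimensions. Semidifferentiability of the marginal map was studied in [9], and second-order derivatives of efficient solution maps in Euclidean spaces were recently considered in [1].

For Banach spaces, Le and Pham [8] applied the $\tau^w$-contingent derivative $D^w$ of [12] to the Borwein perturbation map $\mathcal B$ and the Borwein efficient solution map $\mathcal S$. Let $f$ be the objective, $C$ the constraint map, and $F$ the feasible map in the objective space. With base points omitted, their formulas are
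$$D^w\mathcal B(u)=\operatorname{BoMin}_K D^wF(u),\tag{1.1}$$
$$D^w\mathcal S(u)=\{x\in D^wC(u)\mid f'(u,x)\in D^w\mathcal B(u)\}.\tag{1.2}$$
The hypotheses for (1.1) require each nearby problem to have a single efficient value, which dominates all feasible values. Formula (1.2) is stated in [8, Proposition 4.1] under differentiability and compactness assumptions only. It is false in that generality, because two decisions can tie to first order (Example 2.8). That tie disappears after a small change of the objective, so it is natural to ask whether (1.2) holds for generic objectives.

We show that the answer depends on the number $m$ of criteria. We work with a separable decision space, a solid cone in $\mathbb R^m$, and a fixed direction $u$. The objective is Fréchet differentiable with closed upper images, and $C$ is locally Lipschitz, weakly directionally compact, and weakly proto-differentiable. Genericity refers to the derivative of $f$ in the decision variable. The results are as follows.

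- For every $m$, formula (1.1) holds generically once its right-hand side is replaced by its closure, and (1.2) holds generically up to closed convex hulls. The frontier need not be a single point (Theorem 3.3).
- For $m\le2$, formula (1.2) itself holds generically. Moreover, each weakly efficient value of the linearized problem then comes from at most $m$ decisions (Theorem 3.6).
- For $m\ge3$, formula (1.2) can fail for all $C^2$ objectives whose derivatives lie in an open set. Over a single efficient value, its right-hand side can contain more spurious decisions than any prescribed number (Theorem 4.3).

The closest earlier results use structure that is absent here. The generic stability theorem of Yu [18] allows arbitrary continuous perturbations of the objective, whereas only linear perturbations survive linearization. The invariance theorem of [7] concerns values at almost every scalarization weight, whereas (1.2) concerns decisions over the entire frontier. Generic linear images are described by Ewald, Larman, and Rogers [5] for convex bodies (see Remark 3.7) and by Mather [10] for smooth manifolds. To our knowledge, neither the positive result for arbitrary weakly compact sets nor the obstruction at three criteria has appeared before.

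Several ideas in the proofs are borrowed. The positive result combines a Lipschitz covering argument in the spirit of Zajíček [19] with the classical count of focal points of a family of lines, which also underlies secant lemmas such as [11]. The counterexample uses digit expansions, in the tradition of Whitney's example [17]. It requires a set with small sums but a large dilated difference. This phenomenon is familiar from the sum-difference problem [6, 16].

Section 2 collects definitions and auxiliary results. Section 3 proves the generic formulas, and Section 4 constructs the counterexample.

## 2. Preliminaries

Throughout, $P$ and $X$ are real Banach spaces and $X$ is separable. The space $\mathbb R^m$ is ordered by a closed, convex, pointed cone $K$ with nonempty interior. We fix $k\in\operatorname{int}K$ and a unit vector $\lambda$ with $\langle\lambda,z\rangle>0$ for all $z\in K\setminus\{0\}$. Weak convergence is denoted by $\rightharpoonup$, and $t_n\downarrow0$ means $0<t_n\to0$. The Banach space of bounded linear operators from $X$ to $\mathbb R^m$ is denoted by $\mathcal L$.

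For $\Omega\subset\mathbb R^m$, the sets of weakly minimal, minimal, and Borwein minimal points [3, 8] are
$$\begin{aligned}
\operatorname{WMin}_K\Omega&=\{y\in\Omega\mid(\Omega-y)\cap(-\operatorname{int}K)=\emptyset\},\\
\operatorname{Min}_K\Omega&=\{y\in\Omega\mid(\Omega-y)\cap(-K)=\{0\}\},\\
\operatorname{BoMin}_K\Omega&=\{y\in\Omega\mid\operatorname{cl}\operatorname{cone}(\Omega-y)\cap(-K)=\{0\}\}.
\end{aligned}$$
Each of these sets contains the next. The first is closed when $\Omega$ is closed.

**Definition 2.1** [8, 12] Let $G$ be a set-valued map from $P$ to a Banach space and let $(\bar p,\bar x)\in\operatorname{gr}G$. The *$\tau^w$-contingent derivative* of $G$ at $(\bar p,\bar x)$ is given by
$$D^wG(\bar p,\bar x)(u)=\{x\mid\exists\,t_n\downarrow0,\ u_n\to u,\ x_n\rightharpoonup x:\ \bar x+t_nx_n\in G(\bar p+t_nu_n)\}.$$
We write $D^wG(u)$ when the base point is understood.

**Definition 2.2** A map $C:P\rightrightarrows X$ is *admissible* at $(\bar p,\bar x)\in\operatorname{gr}C$ if it has the following properties.

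(i) *Local Lipschitz continuity:* there is $L>0$ such that $C(p)\subset C(p')+L\|p-p'\|B_X$ for all $p,p'$ near $\bar p$, where $B_X$ is the closed unit ball.

(ii) *Weak directional compactness:* whenever $t_n\downarrow0$, $(u_n)$ converges, and $\bar x+t_nx_n\in C(\bar p+t_nu_n)$, the sequence $(x_n)$ has a weakly convergent subsequence.

(iii) *Weak proto-differentiability:* for all $u\in P$, $x\in D^wC(u)$, and $t_n\downarrow0$, there are $u_n\to u$ and $x_n\rightharpoonup x$ with $\bar x+t_nx_n\in C(\bar p+t_nu_n)$ for large $n$.

**Remark 2.3** Proposition 4.3 of [8] imposes all three properties on $F$, and (ii) on $C$. By (i), the sequence $u_n\to u$ in (iii) may be prescribed in advance. Taking $u_n=0$ in (ii) shows that $C(\bar p)=\{\bar x\}$.

**Lemma 2.4** *If $G:P\rightrightarrows X$ has property (ii) at $(\bar p,\bar x)$, then $D^wG(u)$ is weakly compact for every $u\in P$.*

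**Proof** Let $x^j\in D^wG(u)$ for $j\in\mathbb N$, with defining sequences $(t^j_n,u^j_n,x^j_n)_n$. We may assume that $t^j_n+\|u^j_n-u\|<1/(j+n)$.

Every sequence in $\{x^j_n\mid j,n\in\mathbb N\}$ has a constant subsequence or one along which $j+n\to\infty$. By (ii) and the Eberlein–Šmulian theorem, the weak closure of this set is weakly compact. It contains every $x^j$, and it is weakly metrizable because $X$ is separable.

Choose $n(j)$ so that $x^j_{n(j)}$ is within $1/j$ of $x^j$ in such a metric. A subsequence of $(x^j_{n(j)})$ converges weakly, and its limit lies in $D^wG(u)$ by definition. The corresponding subsequence of $(x^j)$ has the same limit. Thus $D^wG(u)$ is weakly sequentially compact, and hence weakly compact. $\square$

The next lemma is a form of the well-known density of properly minimal points.

**Lemma 2.5** *Let $\Omega\subset\mathbb R^m$ be bounded, with $\Omega+K$ closed. For all $z\in\Omega$ and $\varepsilon>0$, there is $\hat z\in\operatorname{BoMin}_K\Omega$ with $\operatorname{dist}(\hat z,z-K)\le\varepsilon\operatorname{diam}\Omega$.*

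**Proof** The function $\psi(w)=\operatorname{dist}(w,-K)+\varepsilon\langle\lambda,w\rangle$ is sublinear and negative on $-K\setminus\{0\}$. In particular, it is $K$-increasing. Since $\operatorname{cl}\Omega$ is compact and contained in $\Omega+K$, the function $\psi(\cdot-z)$ attains its minimum over $\Omega$ at some $\hat z$. For $w\in\Omega$,
$$\psi(w-\hat z)\ge\psi(w-z)-\psi(\hat z-z)\ge0.$$
Hence $\psi\ge0$ on $\operatorname{cl}\operatorname{cone}(\Omega-\hat z)$, so $\hat z$ is Borwein minimal. The estimate follows from $\psi(\hat z-z)\le\psi(0)=0$. $\square$

**Definition 2.6** A subset of $\mathcal L$ is *negligible* if it is meager and, when $\dim X<\infty$, also Lebesgue null. A property holds for *generic* $A\in\mathcal L$ if it holds outside a negligible set.

The contingent cone $T(\Xi,\xi)$ consists of the limits of sequences $(\xi_n-\xi)/t_n$ with $\xi_n\in\Xi$ and $t_n\downarrow0$. We use three classical facts; see [4] for the first two.

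**(F1)** For any $\Xi\subset\mathbb R^l$, one has $T(\Xi,\xi)=\mathbb R^l$ for almost every $\xi\in\Xi$. Indeed, this holds at each Lebesgue density point of $\operatorname{cl}\Xi$.

**(F2)** A Lipschitz map $v:\mathbb R^2\to\mathbb R^2$ is differentiable almost everywhere. It maps null sets, and also the set $\{\det Dv=0\}$, to null sets.

**(F3)** If $\Sigma\subset X$ is weakly compact, then $\operatorname{cl}\operatorname{conv}\Sigma$ is weakly compact and is the closed convex hull of its extreme points. These points belong to $\Sigma$ (theorems of Krein and Milman).

Now let $f:P\times X\to\mathbb R^m$, and let $C$ be admissible at $(\bar p,\bar x)$. Consider the problem
$$(\mathrm{PVO}_p)\qquad\operatorname{Min}_K\{f(p,x)\mid x\in C(p)\}.$$
Its feasible map, Borwein perturbation map, and Borwein efficient solution map are
$$F(p)=f(p,C(p)),\qquad\mathcal B(p)=\operatorname{BoMin}_KF(p),\qquad\mathcal S(p)=\{x\in C(p)\mid f(p,x)\in\mathcal B(p)\}.$$
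Put $\bar y=f(\bar p,\bar x)$. By Remark 2.3, $\bar x\in\mathcal S(\bar p)$. Derivatives of $C$, $\mathcal S$, and $f$ are taken at $(\bar p,\bar x)$, and those of $F$ and $\mathcal B$ at $(\bar p,\bar y)$.

**Definition 2.7** The objective $f$ is *admissible* if it is Fréchet differentiable at $(\bar p,\bar x)$ and the upper image $F(p)+K$ is closed for all $p$ near $\bar p$. We then write $f'(u,x)=f'_pu+f'_xx$, where $f'_x\in\mathcal L$.

The closedness condition holds, for example, if $C(p)$ is weakly compact and $f(p,\cdot)$ is weakly continuous on it. We assume Fréchet differentiability because Hadamard differentiability gives no control along weakly convergent directions, as the function in [8, Example 2.20] shows. The two notions agree in finite dimensions.

Some objectives must be excluded from (1.2), even for one criterion.

**Example 2.8** Let $P=\mathbb R$, $X=\mathbb R^2$, $K=\mathbb R_+$, $f(p,x)=x_2$, and
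$$C(p)=\{(-|p|,0),\ (|p|,p^2)\}.$$
Then $\mathcal B(p)=\{0\}$ and $\mathcal S(p)=\{(-|p|,0)\}$. At the origin, $D^w\mathcal S(1)=\{(-1,0)\}$, while the right-hand side of (1.2) is $\{(-1,0),(1,0)\}$. All hypotheses of [8, Proposition 4.1] are satisfied.

## 3. The $\tau^w$-contingent derivatives of the Borwein perturbation map and the Borwein efficient solution map for generic objectives

Let $W\subset X$ be weakly compact and let $A\in\mathcal L$. We write
$$W(A,y)=\{x\in W\mid Ax=y\}.$$
A set $N\subset W$ is called *$A$-dominating* if it is weakly closed and $AW\subset AN+K$.

**Lemma 3.1** *Let $C$ and $f$ be admissible and let $u\in P$. Put $W=D^wC(u)$, $N=D^w\mathcal S(u)$, and $A=f'_x$. Then:*

(i) *$D^wF(u)=f'_pu+AW$ and $D^w\mathcal B(u)=f'_pu+AN$;*

(ii) *$AN\subset\operatorname{WMin}_KAW$;*

(iii) *$N$ is $A$-dominating.*

**Proof** Weakly convergent sequences are bounded, and $A$ has finite rank. Therefore, if $t_n\downarrow0$, $u_n\to u$, and $x_n\rightharpoonup x$, then
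$$\frac{f(\bar p+t_nu_n,\bar x+t_nx_n)-\bar y}{t_n}\to f'_pu+Ax.\tag{3.1}$$

(i) The inclusions $\supset$ follow from (3.1). Conversely, lift a defining sequence for an element of $D^wF(u)$ or $D^w\mathcal B(u)$ to the graph of $C$ or $\mathcal S$, respectively. The difference quotients of the decisions have a weakly convergent subsequence, to which (3.1) applies.

(ii) Let $x\in N$, with defining sequence $(t_n,u_n,x_n)$. Suppose that $Ax-Ax'\in\operatorname{int}K$ for some $x'\in W$. By Remark 2.3, there are $x'_n\rightharpoonup x'$ with $\bar x+t_nx'_n\in C(\bar p+t_nu_n)$. By (3.1),
$$f(\bar p+t_nu_n,\bar x+t_nx_n)-f(\bar p+t_nu_n,\bar x+t_nx'_n)\in\operatorname{int}K$$
for large $n$. This contradicts $\bar x+t_nx_n\in\mathcal S(\bar p+t_nu_n)$.

(iii) The map $\mathcal S$ inherits weak directional compactness from $C$, so $N$ is weakly compact by Lemma 2.4. Put $p_n=\bar p+u/n$ and $\Omega_n=n(F(p_n)-\bar y)$. For large $n$, the sets $\Omega_n+K$ are closed. The sets $\Omega_n$ are also uniformly bounded for large $n$, since $C(p_n)\subset\bar x+(L\|u\|/n)B_X$.

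Let $x\in W$. By Remark 2.3 and (3.1), there are $z_n\in\Omega_n$ with $z_n\to f'_pu+Ax$. Lemma 2.5 gives $\hat z_n\in\operatorname{BoMin}_K\Omega_n$ with $\operatorname{dist}(\hat z_n,z_n-K)\to0$. We can write
$$\hat z_n=n\big(f(p_n,\bar x+\hat x_n/n)-\bar y\big),\qquad\bar x+\hat x_n/n\in\mathcal S(p_n).$$
A subsequence of $(\hat x_n)$ converges weakly to some $\hat x\in N$, and (3.1) yields $A\hat x\in Ax-K$. $\square$

**Proposition 3.2** *Let $W\subset X$ be weakly compact. For generic $A\in\mathcal L$, every $A$-dominating set $N$ and every $y\in\operatorname{WMin}_KAW$ satisfy*
$$W(A,y)\subset\operatorname{cl}\operatorname{conv}\big(N\cap W(A,y)\big).\tag{3.2}$$

**Proof** Fix a countable base of the weak topology of $W$. For each $U$ in this base, let
$$\mathcal D_U=\{A\in\mathcal L\mid AW\subset A(W\setminus U)+K\}.$$
This set is closed, because $W\setminus U$ is weakly compact and $A_nx_n\to Ax$ whenever $A_n\to A$ and $x_n\rightharpoonup x$.

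The operators $A\in\mathcal D_U$ with $T(\mathcal D_U,A)\ne\mathcal L$ lie in the boundary of $\mathcal D_U$, which is nowhere dense. If $\dim X<\infty$, they form a null set by (F1). We discard these operators for every $U$.

Let $A$ be a remaining operator, and let $N$ and $y$ be as in the statement. Put
$$\Sigma=\{x\in W\mid Ax\in y-K\},\qquad Q=\operatorname{cl}\operatorname{conv}\Sigma.$$
Since $AQ\subset y-K$ and $K$ is pointed, $Q_y=Q\cap A^{-1}(y)$ is a closed face of $Q$. It contains $W(A,y)$. By (F3), it suffices to show that every extreme point $x$ of $Q_y$ belongs to $N\cap W(A,y)$. Such a point is extreme in $Q$, so it lies in $\Sigma$ and hence in $W(A,y)$.

Suppose that $x\notin N$. Choose a basic neighborhood $U$ of $x$ disjoint from $N$. Then $A\in\mathcal D_U$. Moreover, $x\notin\operatorname{cl}\operatorname{conv}(\Sigma\setminus U)$: otherwise $x$ would be extreme in this set and would belong to $\Sigma\setminus U$. Hence there is $\varphi\in X^*$ with
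$$\varphi(x')>\varphi(x)\qquad\text{for all }x'\in\Sigma\setminus U.$$

Since $T(\mathcal D_U,A)=\mathcal L$, there are $\varepsilon_n\downarrow0$ and $G_n\to\varphi(\cdot)k$ with $A+\varepsilon_nG_n\in\mathcal D_U$. Choose $x_n\in W\setminus U$ such that
$$(A+\varepsilon_nG_n)(x-x_n)\in K.$$
Along a subsequence, $x_n\rightharpoonup x'$, and passing to the limit shows that $x'\in\Sigma\setminus U$. Thus $G_n(x_n-x)\to(\varphi(x')-\varphi(x))k\in\operatorname{int}K$. For large $n$,
$$y-Ax_n\in K+\varepsilon_nG_n(x_n-x)\subset\operatorname{int}K,$$
which contradicts the weak minimality of $y$. $\square$

**Theorem 3.3** *Let $m\ge1$, let $C$ be admissible, and let $u\in P$. There is a negligible set $\mathcal N\subset\mathcal L$ such that every admissible objective with $f'_x\notin\mathcal N$ satisfies*
$$D^w\mathcal B(u)=\operatorname{WMin}_KD^wF(u)=\operatorname{cl}\operatorname{BoMin}_KD^wF(u).\tag{3.3}$$
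*Moreover, for every $y\in D^w\mathcal B(u)$, the sets*
$$\{x\in D^w\mathcal S(u)\mid f'(u,x)=y\}\quad\text{and}\quad\{x\in D^wC(u)\mid f'(u,x)=y\}$$
*have the same closed convex hull.*

**Proof** Apply Proposition 3.2 to the weakly compact set $W=D^wC(u)$, and put $A=f'_x$. By (3.2), the image of any $A$-dominating set contains $\operatorname{WMin}_KAW$. Taking $N=D^w\mathcal S(u)$ and using Lemma 3.1, we obtain the first equality in (3.3). The last assertion then follows from (3.2).

By Lemma 2.5 and the compactness of $AW$, the set $\{x\in W\mid Ax\in\operatorname{cl}\operatorname{BoMin}_KAW\}$ is also $A$-dominating. Hence $\operatorname{WMin}_KAW\subset\operatorname{cl}\operatorname{BoMin}_KAW$. The reverse inclusion holds because $\operatorname{WMin}_KAW$ is closed. $\square$

To remove the convex hull, it is enough to rule out three decisions with the same weakly minimal value. For two criteria, this is a question about lines in $\mathbb R^3$.

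Let $m=2$ and $Q\subset\mathbb R\times\mathbb R^2$. A *line with slope* $v\in\mathbb R^2$ is a map $\ell(s)=y+sv$. We call it *free* if $\ell(s)-z\notin\operatorname{int}K$ for every $(s,z)\in Q$. A number $s$ is a *contact* of $\ell$ if $(s,\ell(s))\in Q$.

**Lemma 3.4** *For every set $Q\subset\mathbb R\times\mathbb R^2$, the slopes of free lines with at least three contacts form a Lebesgue null set.*

**Proof** After a linear change of coordinates, $K=\{(\xi,\eta)\mid\eta\ge|\xi|\}$. A line is a pair $\ell=(\xi,\eta)$ of elements of the two-dimensional space $\mathbb A$ of real affine functions on $\mathbb R$. If $s$ is a contact of $\ell$ and $\ell'$ is free, then
$$\ell'(s)-\ell(s)\notin\operatorname{int}K.\tag{3.4}$$

Fix rational numbers $r_1<r_2$. Let $\mathcal F$ be the family of free lines that have a contact within $(r_2-r_1)/4$ of each $r_i$. Countably many such families cover all free lines with at least two contacts, so it suffices to treat one of them.

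*Step 1: $\mathcal F$ is a Lipschitz graph.* Equip $\mathbb A$ with the norm $\|\zeta\|=\max_i|\zeta(r_i)|$. Then
$$|\zeta(s)-\zeta(r_i)|\le\tfrac12\|\zeta\|\qquad\text{if }|s-r_i|\le(r_2-r_1)/4.$$
Let $\ell=(\xi,\eta)$ and $\ell'=(\xi',\eta')$ belong to $\mathcal F$. Interchanging them if necessary, we have $\|\eta'-\eta\|=(\eta'-\eta)(r_i)$ for some $i$. At a contact $s$ of $\ell$ within $(r_2-r_1)/4$ of $r_i$, relation (3.4) gives
$$\tfrac12\|\eta'-\eta\|\le(\eta'-\eta)(s)\le|(\xi'-\xi)(s)|\le\tfrac32\|\xi'-\xi\|.$$
Thus $\mathcal F=\{(\xi,\Theta(\xi))\mid\xi\in\Xi\}$ for a set $\Xi\subset\mathbb A$ and a Lipschitz map $\Theta$. Extend $\Theta$ to a Lipschitz map on $\mathbb A$. Write the line $(\xi,\Theta(\xi))$ as $s\mapsto y(\xi)+sv(\xi)$, where $y,v:\mathbb A\to\mathbb R^2$ are Lipschitz.

*Step 2: contacts are roots of a quadratic polynomial.* By (F1) and (F2), at almost every $\xi\in\Xi$ the maps $y$ and $v$ are differentiable and $T(\Xi,\xi)=\mathbb A$. Fix such a point, and let $s$ be a contact of its line. Taking difference quotients in (3.4) along $\Xi$, we obtain
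$$\big(Dy(\xi)+sDv(\xi)\big)h\notin\operatorname{int}K\qquad\text{for every }h\in\mathbb A.$$
This linear map is therefore not surjective, so
$$\det\big(Dy(\xi)+sDv(\xi)\big)=0.$$
The left-hand side is a polynomial in $s$ of degree at most two, and the coefficient of $s^2$ is $\det Dv(\xi)$. If the line has three contacts, the polynomial vanishes identically, and hence $\det Dv(\xi)=0$.

The slopes in question thus lie in the image under $v$ of the union of a null set and $\{\det Dv=0\}$. By (F2), this image is null. $\square$

**Proposition 3.5** *Let $m\le2$ and let $W\subset X$ be weakly compact. For generic $A\in\mathcal L$, the set $W(A,y)$ has at most $m$ points for every $y\in\operatorname{WMin}_KAW$.*

**Proof** Let $\Phi\subset X^*$ be the rational span of a countable family that separates points. A vector space over $\mathbb Q$ is not a finite union of proper subspaces, so each finite subset of $X$ is mapped injectively by some $\varphi\in\Phi$.

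For nonzero $\varphi\in\Phi$ and rational $\varepsilon>0$, let $\mathcal T$ be the set of operators $A$ for which there are $x_0,\dots,x_m\in W$ with
$$Ax_0=\dots=Ax_m\in\operatorname{WMin}_KAW,\qquad|\varphi(x_i)-\varphi(x_j)|\ge\varepsilon\quad(i\ne j).$$
It suffices to prove that each of these countably many sets is negligible. The set $\mathcal T$ is closed, since $W$ is weakly compact and the complement of $\operatorname{int}K$ is closed.

We claim that, for every $A\in\mathcal L$, the set
$$V_A=\{v\in\mathbb R^m\mid A-\varphi(\cdot)v\in\mathcal T\}$$
is null. If $m=1$, we may take $K=\mathbb R_+$. At each $v\in V_A$, the concave function $v\mapsto\min_{x\in W}(Ax-v\varphi(x))$ has two distinct supergradients, so $V_A$ is countable.

If $m=2$, put $Q=\{(\varphi(x),Ax)\mid x\in W\}$. Let $v\in V_A$, and let $y$ be the common value of $Ax_i-\varphi(x_i)v$. Weak minimality says that the line $y+sv$ is free. It has the three contacts $\varphi(x_0),\varphi(x_1),\varphi(x_2)$, so Lemma 3.4 proves the claim.

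The claim shows that $\mathcal T$ has empty interior. If $\dim X<\infty$, it also shows, by Fubini's theorem, that $\mathcal T$ is null. $\square$

Combining Propositions 3.2 and 3.5 gives the following result.

**Theorem 3.6** *Let $m\le2$, let $C$ be admissible, and let $u\in P$. There is a negligible set $\mathcal N\subset\mathcal L$ such that every admissible objective with $f'_x\notin\mathcal N$ satisfies*
$$\begin{aligned}D^w\mathcal S(u)&=\{x\in D^wC(u)\mid f'(u,x)\in D^w\mathcal B(u)\}\\&=\{x\in D^wC(u)\mid f'(u,x)\in\operatorname{WMin}_KD^wF(u)\}.\end{aligned}$$
*Moreover, each point of $D^w\mathcal B(u)$ has at most $m$ preimages in $D^wC(u)$ under $f'(u,\cdot)$.*

**Proof** Use the notation of Lemma 3.1, and discard the exceptional sets of both propositions. For $y\in\operatorname{WMin}_KAW$, the set $W(A,y)$ has at most $m\le2$ points. It is therefore not contained in the closed convex hull of any of its proper subsets, so (3.2) gives $W(A,y)\subset N$. The conclusions follow from Lemma 3.1(i), (ii) and (3.3). $\square$

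**Remark 3.7** (i) If $P=\mathbb R$, positive homogeneity allows one negligible set to serve for all directions.

(ii) If $D^wC(u)$ is convex, then (1.2) holds generically for every $m$. This is a direct consequence of the theorem of [5] that the directions of segments in the boundary of a convex body form a null set. Indeed, repeat the proof of Proposition 3.5 with only two points $x_0,x_1$. Each $v\in V_A$ then gives a segment of direction $(1,v)$ in the boundary of the convex set $Q\subset\mathbb R^{m+1}$. Hence $V_A$ is null, trivially so if $Q$ has empty interior, and the sets $W(A,y)$ over weakly minimal values are generically singletons.

## 4. The $\tau^w$-contingent derivative of the Borwein efficient solution map with three or more criteria

In this section, $m\ge3$ and $q\ge2$ are integers. Put
$$d=m-1,\qquad r=\frac{d^2}{d+1},$$
so that $1\le d-1<r<d$. Points of $\mathbb R^d\times\mathbb R$ are written as $(\xi,\eta)$.

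We construct $q+1$ graphs, lying in parallel hyperplanes, that admit a common transversal line of every small slope. After projection along any such slope, the two outer graphs dominate all the inner ones. The starting point is a set whose sums lie on a very flat graph, although a dilated difference has interior points.

**Lemma 4.1** *There are a compact set $E\subset\mathbb R^d\times\mathbb R$ containing $0$ and constants $M>1$, $\kappa>0$ such that:*

(i) *the set $\{Me'-e\mid e,e'\in E\}$ is a neighborhood of $0$;*

(ii) *any two points $(\xi,\eta)$, $(\xi',\eta')$ of the $q$-fold sum $H=E+\dots+E$ satisfy $|\eta-\eta'|\le\kappa|\xi-\xi'|^r$.*

**Proof** Put $b=4q^{d+1}$, $M=b^{d+1}$, $\theta=1/(M+1)$, and
$$Z=\Big\{\sum_{i\ge1}a_iM^{-2i}\ \Big|\ a_i\in\{0,\dots,M-1\}\Big\}.$$
Expansion in base $M^2$ gives $MZ+Z=[0,1]$. Since $Z=\theta-Z$, it follows that
$$MZ-Z=[-\theta,1-\theta]\supset[-\theta,\theta].\tag{4.1}$$

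Each positive integer $l$ is uniquely of the form $(d+1)i-j$ with $i\ge1$ and $0\le j\le d$. Put $\omega_l=b^jM^{-2i}$, so that $\omega_l=b^{-2l-j}\le b^{-2l}$. As $c=(c_l)$ ranges over all sequences in $\{0,\dots,b-1\}$, the number
$$\beta(c)=\sum_{l\ge1}c_l\omega_l$$
ranges over $Z$.

We now copy the digits $c_l$ into the digit positions that $Z^d$ leaves unused. Divide $c$ into consecutive blocks of length $d^2$, and arrange the $i$th block as an array $(c_{ij\nu})_{1\le j,\nu\le d}$. Define $\gamma(c)\in\mathbb R^d$ by
$$\gamma_j(c)=\sum_{i\ge1}M^{-2i}\,qM\sum_{\nu=1}^dc_{ij\nu}(qb)^{\nu-1},$$
and set
$$E=\{(\zeta+\gamma(c),\beta(c))\mid\zeta\in Z^d,\ c\in\{0,\dots,b-1\}^{\mathbb N}\}.$$
This set is compact and contains $0$.

(i) Choose $i_0$ so large that $|\gamma_j(c)|\le\theta/(2M+2)$ for all $j$ whenever the first $(d+1)i_0$ terms of $c$ vanish. On these sequences, $\beta$ takes all values in $M^{-2i_0}Z$.

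Let $|\eta|\le M^{-2i_0}\theta$ and $\max_j|\xi_j|\le\theta/2$. By (4.1), there are two such sequences $c,c'$ with $\eta=M\beta(c')-\beta(c)$. The coordinates of $\xi-M\gamma(c')+\gamma(c)$ lie in $[-\theta,\theta]$. By (4.1) again, this vector equals $M\zeta'-\zeta$ for some $\zeta,\zeta'\in Z^d$. Thus $(\xi,\eta)=Me'-e$ with $e,e'\in E$.

(ii) A point of $H$ has a representation
$$\xi_j=\sum_{i\ge1}\alpha_{ij}M^{-2i},\qquad\alpha_{ij}=a_{ij}+qM\sum_{\nu=1}^dc_{ij\nu}(qb)^{\nu-1},\qquad\eta=\sum_{l\ge1}c_l\omega_l,$$
with integers $0\le a_{ij}<qM$ and $0\le c_l<qb$. Consequently,
$$0\le\alpha_{ij}<qM(qb)^d=M^2/4.$$
By uniqueness of mixed-radix expansions, $\alpha_{i1},\dots,\alpha_{id}$ determine the $i$th block of $c$.

Take two distinct points of $H$ with such representations, and let $i$ be the first index at which some $\alpha_{ij}$ differs between them. Then
$$|\xi-\xi'|\ge M^{-2i}-\frac{M^2}4\sum_{i'>i}M^{-2i'}\ge\frac12M^{-2i}.$$
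The first $i-1$ blocks of $c$ and $c'$ agree. Since $b^{d^2}=M^r$, we obtain
$$|\eta-\eta'|\le qb\sum_{l>(i-1)d^2}b^{-2l}\le q\,b^{-2(i-1)d^2}=q\,b^{2d^2}(M^{-2i})^r.$$
These two estimates prove (ii). $\square$

We need two results from [14, Chapter VI, Theorems 4 and 2].

**(F4)** Let $H'\subset\mathbb R^d$ be compact, and let $h:H'\to\mathbb R$ satisfy $|h(a)-h(a')|\le\kappa|a-a'|^r$. Then $h$ has a $C^{d-1}$ extension to $\mathbb R^d$ such that, for some $\kappa_1>0$,
$$|h(\xi)-h(a)|\le\kappa_1|\xi-a|^r\qquad(\xi\in\mathbb R^d,\ a\in H').$$
This is the Whitney extension theorem for the jet $(h,0,\dots,0)$.

**(F5)** Let $\delta$ be the distance to a nonempty closed set $E'\subset\mathbb R^d$. There is a function $\Delta$, bounded above and below by positive multiples of $\delta$, which is $C^\infty$ off $E'$ and whose derivatives of order $j$ are $O(\delta^{1-j})$ there.

In (F5), the derivatives of $\Delta^r$ of order $j$ are $O(\delta^{r-j})$. Since $r>d-1$, the function $\Delta^r$ is of class $C^{d-1}$ on all of $\mathbb R^d$.

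**Proposition 4.2** *There are numbers $0=s_0<s_1<\dots<s_q=1$, functions $g_0,\dots,g_q\in C^{m-2}(\mathbb R^d)$, a number $\rho>0$, and a neighborhood $V$ of $0$ in $\mathbb R^d\times\mathbb R$ such that:*

(i) *for $0<j<q$ and all $\xi_0,\xi_1\in\mathbb R^d$,*
$$(1-s_j)g_0(\xi_0)+s_jg_q(\xi_1)\le g_j\big((1-s_j)\xi_0+s_j\xi_1\big);$$

(ii) *each $v\in V$ satisfies $|v|\le\rho$ and admits a point $z$ with $z+s_jv\in\operatorname{gr}g_j$ and $|z+s_jv|\le\rho$ for all $j=0,\dots,q$.*

**Proof** Take $E$, $H$, and $M$ from Lemma 4.1, and let $E'$ and $H'$ be the projections of $E$ and $H$ to $\mathbb R^d$. By Lemma 4.1(ii), $H$ is the graph of a function $h$ on $H'$, which we extend by (F4). Since $0\in E$, we have $E\subset H$.

Let $\delta$ and $\Delta$ be as in (F5), and put $g=h-\kappa_2\Delta^r$. Then $g\in C^{m-2}$ and $E\subset\operatorname{gr}g$. For sufficiently large $\kappa_2$,
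$$g(\xi)\le h(a)-\kappa_1q^r\delta(\xi)^r$$
whenever $a$ is a point of $E'$ nearest to $\xi$.

Let $a,a'\in E'$ be nearest to $\xi,\xi'$, respectively, and let $0<j<q$. By the definition of $H$,
$$(q-j)h(a)+jh(a')=h\big((q-j)a+ja'\big).$$
Also, the distance between $(q-j)a+ja'$ and $(q-j)\xi+j\xi'$ is at most $q\max\{\delta(\xi),\delta(\xi')\}$. Hence
$$\begin{aligned}(q-j)g(\xi)+jg(\xi')&\le h\big((q-j)a+ja'\big)-\kappa_1q^r\big(\delta(\xi)^r+\delta(\xi')^r\big)\\&\le h\big((q-j)\xi+j\xi'\big).\end{aligned}\tag{4.2}$$

For $0\le j\le q$, put
$$s_j=\frac j{j+(q-j)M},\qquad\mu_j=\frac M{j+(q-j)M}.$$
Then $1-s_j=\mu_j(q-j)$ and $Ms_j=\mu_jj$. Define
$$g_0=g,\qquad g_q(\xi)=Mg(\xi/M),\qquad g_j(\xi)=\mu_jh(\xi/\mu_j)\quad(0<j<q).$$
Multiplying (4.2) by $\mu_j$, with $\xi=\xi_0$ and $\xi'=\xi_1/M$, gives (i).

Let $V$ be the neighborhood in Lemma 4.1(i). For $v=Me'-e\in V$, take $z=e$. Then $z\in\operatorname{gr}g_0$ and $z+v=Me'\in\operatorname{gr}g_q$. For $0<j<q$,
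$$z+s_jv=\mu_j\big((q-j)e+je'\big)\in\mu_jH\subset\operatorname{gr}g_j.$$
Since $E$ is bounded, (ii) holds for a suitable $\rho$. $\square$

**Theorem 4.3** *Let $m\ge3$, $q\ge2$, $\dim X\ge m+1$, and $P=\mathbb R$. Let $A_0\in\mathcal L$ be surjective. There are a neighborhood $\mathcal V$ of $A_0$ and a compact-valued map $C:\mathbb R\rightrightarrows X$, admissible at $(0,0)$, with the following properties.*

(i) *The values of $C$ lie in a fixed subspace of dimension $m+1$. For $p\ne0$, the set $C(p)$ is a disjoint union of $q+1$ discs of dimension $m-1$ and class $C^{m-2}$.*

(ii) *For every objective $f$ of class $C^2$ near $(0,0)$ with $f'_x\in\mathcal V$, there are a point $y\in D^w\mathcal B(1)\cap\operatorname{Min}_KD^wF(1)$ and distinct points*
$$x_1,\dots,x_{q-1}\in D^wC(1)\setminus D^w\mathcal S(1)$$
*such that $f'(1,x_j)=y$ for all $j$.*

*In particular, (1.2) fails in the direction $u=1$ for all these objectives.*

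**Proof** Take the objects of Proposition 4.2. Since $m\ge3$, the functions $g_j$ are of class $C^1$, so they have a common Lipschitz constant $\Lambda$ on $\{|\xi|\le2\rho\}$. Write $\mathbf e=(0,1)\in\mathbb R^d\times\mathbb R$.

*Step 1: the choice of $\mathcal V$.* There is a linear isomorphism $\Psi:\mathbb R^d\times\mathbb R\to\mathbb R^m$ with $\Psi\mathbf e=k$ and
$$\Psi^{-1}(K)\setminus\{0\}\subset\{(\xi,\eta)\mid\eta>\Lambda|\xi|\}.$$
To obtain it, map $\mathbb R^d\times\{0\}$ onto $\lambda^\perp$ by a sufficiently large multiple of an isometry.

Choose a linear map $J:\mathbb R^d\times\mathbb R\to X$ with $A_0J=\Psi$, and a nonzero vector $x_*\in\ker A_0$. The map $(z,s)\mapsto Jz+sx_*$ is injective.

Since the unit vectors of $K$ form a compact set, there is a neighborhood $\mathcal V$ of $A_0$ such that every $A\in\mathcal V$ has the following properties. The map $AJ$ is invertible, the vector $v=-(AJ)^{-1}Ax_*$ belongs to $V$, and the cone $K_A=(AJ)^{-1}K$ satisfies
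$$\mathbf e\in\operatorname{int}K_A,\qquad K_A\setminus\{0\}\subset\{(\xi,\eta)\mid\eta>\Lambda|\xi|\}.\tag{4.3}$$
For such $A$, put $\tilde A=(AJ)^{-1}A$. Then
$$\tilde A(Jz+sx_*)=z-sv.\tag{4.4}$$

*Step 2: the constraint map.* Put $\rho_0=\rho_q=2\rho$ and $\rho_j=\rho$ for $0<j<q$. Define
$$W_j=\{J(\xi,g_j(\xi))+s_jx_*\mid|\xi|\le\rho_j\},$$
$$W_{\rm out}=W_0\cup W_q,\qquad W_{\rm in}=\bigcup_{0<j<q}W_j,\qquad W=W_{\rm out}\cup W_{\rm in},$$
and
$$C(p)=|p|W_{\rm out}\ \cup\ \big(|p|W_{\rm in}+|p|^{3/2}J\mathbf e\big).$$
Property (i) is immediate. The map $C$ is locally Lipschitz. If $t_n\downarrow0$ and $u_n\to u$, then $C(t_nu_n)/t_n$ converges to the compact set $|u|W$ in the Hausdorff metric. Hence $C$ is admissible and $D^wC(1)=W$.

Now fix $f$ as in (ii), and put $A=f'_x$. This objective is admissible, because $F(p)$ is compact for small $p$.

*Step 3: the outer discs dominate the inner discs.* We claim that
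$$\tilde AW_{\rm in}\subset\tilde AW_{\rm out}+\mathbb R_+\mathbf e.\tag{4.5}$$
By (4.4), a point on the left has the form $w=(\xi,g_j(\xi))-s_jv$, with $0<j<q$ and $|\xi|\le\rho$. Write $w=(\xi_0,\eta_0)$ and $w+v=(\xi_1,\eta_1)$. Then $|\xi_0|,|\xi_1|\le2\rho$, and Proposition 4.2(i) gives
$$(1-s_j)\eta_0+s_j\eta_1=g_j(\xi)\ge(1-s_j)g_0(\xi_0)+s_jg_q(\xi_1).$$
Thus $\eta_0\ge g_0(\xi_0)$ or $\eta_1\ge g_q(\xi_1)$. In the first case $w\in\tilde AW_0+\mathbb R_+\mathbf e$, and in the second $w\in\tilde AW_q+\mathbb R_+\mathbf e$. This proves (4.5).

It follows that, for each $x\in W_{\rm in}$, there is $x'\in W_{\rm out}$ with $Ax-Ax'\in K$. By Taylor's formula,
$$f\big(p,px+p^{3/2}J\mathbf e\big)-f(p,px')=p(Ax-Ax')+p^{3/2}AJ\mathbf e+O(p^2)$$
as $p\downarrow0$, uniformly in $x$ and $x'$. Since $AJ\mathbf e\in\operatorname{int}K$, this difference lies in $\operatorname{int}K$ for all small $p>0$. Therefore $\mathcal S(p)\subset pW_{\rm out}$ for small $p>0$, and
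$$D^w\mathcal S(1)\subset W_{\rm out}.\tag{4.6}$$

*Step 4: a minimal value shared by all the discs.* Let $z$ correspond to $v$ as in Proposition 4.2(ii), and put
$$x_j=J(z+s_jv)+s_jx_*\in W_j\qquad(0\le j\le q).$$
These points are distinct, and $\tilde Ax_j=z$ by (4.4).

Both $\tilde AW_0$ and $\tilde AW_q$ are graphs of $\Lambda$-Lipschitz functions passing through $z$. By (4.3), they meet $z-K_A$ only at $z$. By (4.5), any point of $\tilde AW$ has the form $w+t\mathbf e$ with $w\in\tilde AW_{\rm out}$ and $t\ge0$. If this point lies in $z-K_A$, then so does $w$, which forces $w=z$ and $t=0$. Hence $AJz\in\operatorname{Min}_KAW$.

By Lemma 3.1(iii), some $\hat x\in D^w\mathcal S(1)$ satisfies $A\hat x\in AJz-K$. Minimality gives $A\hat x=AJz$. By Lemma 3.1(i),
$$y:=f'(1,\hat x)\in D^w\mathcal B(1)\cap\operatorname{Min}_KD^wF(1).$$
Finally, $f'(1,x_j)=y$ for every $j$, while (4.6) shows that $x_j\notin D^w\mathcal S(1)$ for $0<j<q$. $\square$

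**Remark 4.4** (i) Theorems 3.6 and 4.3 show that, when $\dim X>m$, formula (1.2) holds generically for every admissible constraint map and every fixed direction if and only if $m\le2$. For $m\ge3$, the convex hull in Theorem 3.3 cannot be removed, and no finite bound can replace the bound in Proposition 3.5.

(ii) The choice $q=2$ gives a counterexample consisting of three discs in $\mathbb R^{m+1}$, so it applies equally to the ordinary contingent derivative. This dimension is the least possible. If $\dim X\le m$, a generic $A$ is injective, and (1.2) follows from Lemma 3.1(i).

(iii) The class $C^{m-2}$ in Proposition 4.2 cannot be replaced by $C^{m-1}$. Let $v=(\xi_v,\eta_v)\in V$, and let $z=(\xi_0,\eta_0)$ correspond to it. Equality holds in Proposition 4.2(i) at $(\xi_0,\xi_0+\xi_v)$. Varying these two arguments while keeping their weighted mean fixed gives $\nabla g_0(\xi_0)=\nabla g_q(\xi_0+\xi_v)$. Thus $\eta_v$ is a critical value of $\xi\mapsto g_q(\xi+\xi_v)-g_0(\xi)$. By the Morse–Sard theorem, the critical values of a $C^{m-1}$ function on $\mathbb R^{m-1}$ form a null set, so $V$ could not be a neighborhood of $0$.
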